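\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Largest Determinant that Stable Selection\\ Can Extract from a Random Correlation Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The authors of \cite{HN} study the determinant of a uniformly distributed $d\times d$ correlation matrix, and list subset selection among the uses of such matrices. We ask how large a determinant selection can produce. Let $R$ be uniform, or more generally the sample correlation matrix of $d$ independent normal variables observed $n\ge d$ times, with $d/n\to\gamma>0$. A rule chooses $k$ variables, where $k/d\to\alpha\in(0,1)$. It is called stable if slight noise in the data changes few of them. Our main result is an exact threshold. No stable rule beats the typical log-determinant by more than $(\ALG+o(1))\sqrt d$, where $\ALG$ is the value of a one-dimensional martingale problem, and stable randomised polynomial-time rules come arbitrarily close to this value. For small $\alpha$ the threshold lies strictly below the true maximum.

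\medskip
\noindent{\footnotesize\textbf{Keywords}: random correlation matrix, determinant, subset selection, maximum-entropy sampling, noise stability, spin glass}
\end{abstract}

\section{Introduction}

The authors of \cite{Joe} and \cite{LKJ} showed how to generate correlation matrices with density proportional to a power of the determinant. We use the following classical model. Let $X$ be a $d\times n$ matrix of independent standard normal variables, with rows $X_1,\dots,X_d$ and $n\ge d$. Let $R$ be the Gram matrix of the normalised rows. Its density is proportional to $\det(R)^{(n-d-1)/2}$, so $n=d+1$ gives the uniform distribution (see \cite{Hansen}).

The authors of \cite{HN} wrote the determinant as a product of independent Beta variables. In the uniform case they deduced that $\det(R)^{1/d}\to1/e$ and that $\ln\det R$ is asymptotically normal; see \cite{NV,LLXZ} for such laws with general entries. The same product describes the principal submatrix $R_S$ on any \emph{fixed} set $S$ of $k$ variables:
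\begin{equation}\label{beta}
\det R_S\overset{d}{=}\prod_{j=1}^{k-1}Beta\Big(\frac{n-j}2,\frac j2\Big).
\end{equation}
When random correlation matrices are used to test subset selection \cite{JW}, however, $S$ is chosen after looking at the matrix. We study the gain
\[
Y_S=\ln\det R_S-E\ln\det R_{\{1,\dots,|S|\}}
\]
that such a choice can achieve. Throughout,
\begin{equation}\label{regime}
d\to\infty,\qquad n\ge d,\qquad d/n\to\gamma\in(0,1],\qquad k/d\to\alpha\in(0,1).
\end{equation}

Maximising $\det R_S$ over $|S|=k$ is the maximum-entropy sampling problem. It is NP-hard \cite{KLQ}, and the author of \cite{Nikolov} approximates it within a factor $e^{k+o(k)}$. This says nothing about a random matrix, because we shall see that all the $Y_S$ are $O(\sqrt d)$. The authors of \cite{CJL} and \cite{DJPY} study extremes over principal submatrices of random matrices, but for eigenvalues. To our knowledge, what selection rules can achieve for the determinant on the scale $\sqrt d$ has not been determined.

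Write $X^\rho=\rho X+\sqrt{1-\rho^2}\,X'$, where $X'$ is an independent copy of $X$.

\begin{defn}
A \emph{rule} is a sequence, indexed by $d$, of measurable maps $S(X,\omega)$ into the $k$-subsets of $\{1,\dots,d\}$, where $\omega$ is a random seed independent of $X$. It is \emph{stable} if
\[
\lim_{\rho\uparrow1}\ \limsup_{d\to\infty}\ \frac1d\,E\,\#\big(S(X,\omega)\,\triangle\,S(X^\rho,\omega)\big)=0.
\]
\end{defn}

\noindent No bound on running time is imposed. By Hermite expansion, a rule is stable exactly when, for each $\eps>0$, its indicator vector is within mean squared distance $\eps d$ of a vector of polynomials in $X$ of bounded degree.

\section{Main Results}

Put
\[
\xi(q)=-2\ln(1-\gamma q)-2\gamma q,\qquad V=\xi'(\alpha)=\frac{2\gamma^2\alpha}{1-\gamma\alpha},\qquad Q(v)=(\xi')^{-1}(v)=\frac{v}{\gamma(v+2\gamma)}.
\]
By \eqref{beta}, $\xi(\alpha)$ is the limiting variance of $Y_S$ for a fixed $S$.

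\begin{defn}
A pair $(B_v,M_v)_{0\le v\le V}$ is \emph{admissible} if, in a common filtration, $B$ is a standard Brownian motion and $M$ is a martingale with values in $[0,1]$, and
\[
EM_0=\alpha,\qquad EM_v^2\ge Q(v)\quad(0\le v\le V).
\]
Let $\ALG=\ALG(\alpha,\gamma)$ be the supremum of $E[M_VB_V]$ over admissible pairs.
\end{defn}

\noindent For the uniform distribution, $V=2\alpha/(1-\alpha)$ and the constraint reads $EM_v^2\ge v/(v+2)$.

\begin{thm}[Main Theorem]\label{main}
Assume \eqref{regime}, and let $\eps>0$.
\begin{enumerate}
\item Every stable rule satisfies $P\big(Y_S\ge(\ALG+\eps)\sqrt d\big)\to0$.
\item There is a stable rule, computable in polynomial time, with
\[
\limsup_{d\to\infty}E\,\big|Y_S/\sqrt d-\ALG\big|\le\eps.
\]
\end{enumerate}
Both statements also hold with $-Y_S$ in place of $Y_S$.
\end{thm}

\begin{remark}
Time is counted in operations on real numbers and draws of normal or uniform variables, with $\alpha,\gamma,\eps$ fixed. If only $R$ is given, the same gain is reached by first sampling $X$ given $R$. To do so, multiply a Cholesky factor of $R$ on the left by independent $\chi_n$ scales and on the right by a uniform $d\times n$ matrix with orthonormal rows.
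\end{remark}

Part 1 is proved in Section \ref{upper} and part 2 in Section \ref{algo}. Both use only the properties of a field $H$ listed in Section \ref{field}. Since $-H$ has the same properties relative to $-Y$, the last sentence of the theorem needs no separate proof.

The closest earlier work concerns Gaussian spin glasses. The authors of \cite{Subag,Montanari,EMS,SellkeField} found algorithms that reach a variational threshold; martingale formulas like ours appear in \cite{EMS,Mourrat}. The authors of \cite{HS} proved a matching bound for Lipschitz algorithms by means of a tree of correlated instances, and we borrow that tree. We also borrow the gradual revelation of the data from \cite{HSmulti}, and steps built from a resolvent of the Hessian from \cite{JSS}.

Two obstacles prevent a direct use of these results. First, $Y$ is not a Gaussian field: it has interactions of every order, all made from the same $dn$ variables. Second, the tree of \cite{HS} needs the overlap of two outputs to concentrate, which stability does not imply. The bounds that we know under stability alone are not sharp \cite{GJW}, or concern pure spherical models \cite{SellkePure}. Lemma \ref{reg} shows that conditioning on boundedly many bits restores concentration without destroying stability.

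\section{Spin-off Results}

The two propositions of this section are proved in the Appendix. Let $I(\alpha)$ be the standard normal density at its $\alpha$-quantile.

\begin{prop}\label{bounds}
We have
\[
\frac{I(\alpha)}{\alpha}\int_0^\alpha\sqrt{\xi'(q)}\,dq\ \le\ \ALG\ \le\ I(\alpha)\sqrt{\xi'(\alpha)}.
\]
For fixed $\gamma$ and $\alpha\to0$, $\ALG\sim\frac43\gamma\,\alpha^{3/2}\sqrt{\ln(1/\alpha)}$.
\end{prop}

\begin{prop}\label{opt}
Under \eqref{regime}, with probability tending to one,
\[
d^{-1/2}\max_{|S|=k}Y_S\ \ge\ \sqrt{2\alpha\xi(\alpha)}\,\big(\sqrt{\ln(1/\alpha)}-\sqrt{\ln2}\big)-o(1).
\]
\end{prop}

\noindent The last bound is asymptotic to $\sqrt2\,\gamma\,\alpha^{3/2}\sqrt{\ln(1/\alpha)}$ as $\alpha\to0$. The constants $4/3$ and $\sqrt2$ also occur for submatrices with a large average entry \cite{GL}. Their ratio is below $0.95$, so Theorem \ref{main} gives the following.

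\begin{cor}
For each $\gamma$ and all sufficiently small $\alpha$, every stable rule satisfies $Y_S\le0.95\max_{|T|=k}Y_T$ with probability tending to one. In particular, choosing the largest determinant is not a stable rule.
\end{cor}

\section{The Logarithm of the Determinant as a Random Field}\label{field}

For vectors of length $d$ we write $\av(x)=d^{-1}\sum x_i$, $\ip xy=d^{-1}\sum x_iy_i$ and $|x|^2=d^{-1}\sum|x_i|^2$. The unnormalised Euclidean or Frobenius norm is $\|\cdot\|_2$, the operator norm is $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_1$. The symbol $\nabla$ always refers to the Gaussian variables. Constants do not depend on $d$.

We use Gaussian concentration, Dudley's entropy bound and Grothendieck's inequality \cite{Vershynin}. The last says that a real matrix $(E[U_iU'_j])$ with $EU_i^2,EU_j'^2\le1$ is $K_G$ times a convex combination of matrices $ab^T$ with $a,b\in\{\pm1\}^d$, where $K_G$ is absolute. It applies to every real matrix of operator norm at most one. Hence
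\begin{equation}\label{groth}
\|W\|_1\le K_G\max_{a,b\in\{\pm1\}^d}a^TWb.
\end{equation}

\subsection{Comparison with Gaussian fields}

Let $\cF_K$ consist of the centred $C^2$ functions $F$ of a standard Gaussian vector $Z$ of dimension at most $Kd^2$ such that, everywhere,
\[
\|\nabla F\|_2\le K,\qquad\|\nabla^2F\|\le K/d.
\]
Put $\Gamma_s(F,F')=E[\nabla F(Z^s)\mid Z]\cdot\nabla F'(Z)$ and $\Gamma=\int_0^1\Gamma_s\,ds$. The Gaussian covariance identity
\begin{equation}\label{covid}
E[F(Z^t)h(Z)]=\int_0^tE[\nabla F(Z^s)\cdot\nabla h(Z)]\,ds
\end{equation}
gives $E\Gamma(F,F')=E[FF']$ and
\begin{equation}\label{stein}
E[F\,f(F_1,\dots,F_N)]=\sum_jE[\Gamma(F,F_j)\,\partial_jf].
\end{equation}
The next lemma combines the interpolation of \cite{NPV} with the second-order Poincar\'e idea of \cite{Chatterjee}.

\begin{lem}\label{comp}
Fix $K$, and let $F,F_1,\dots,F_N\in\cF_K$ with $N\le e^{Kd}$.
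\begin{enumerate}
\item[(a)] $E\max_{i,j}|\Gamma_s(F_i,F_j)-E\Gamma_s(F_i,F_j)|\le Cd^{-1/2}$, and likewise for $\Gamma$.
\item[(b)] $E\|\nabla F\|_2^2\le C(EF^2)^{1/2}$.
\item[(c)] If $(g_i)$ is centred Gaussian and $E(F_i-F_j)^2\le E(g_i-g_j)^2+\eps$ for all $i,j$, then
\[
E\max F_i\le E\max g_i+\sqrt{\eps\ln N}+Cd^{1/4}.
\]
The same holds with the roles of $(F_i)$ and $(g_i)$ exchanged.
\end{enumerate}
\end{lem}

\begin{proof}
Each $\Gamma_s$ is $(2K^2/d)$-Lipschitz, which gives (a). For (b), let $c_l$ be the squared norm of the part of $F$ of Hermite degree $l$. Then $E\|\nabla F\|_2^2=\sum lc_l$ and $\sum l^2c_l=E\|\nabla F\|_2^2+E\|\nabla^2F\|_2^2\le C$. Apply the Cauchy--Schwarz inequality.

For (c), take $g$ independent of $Z$. Let $f(z)=\beta^{-1}\ln\sum e^{\beta z_i}$ and $p_i=\partial_if$, so that $\partial_i\partial_jf=\beta(p_i\delta_{ij}-p_ip_j)$. By \eqref{stein},
\[
\frac d{ds}Ef\big((\sqrt sF_i+\sqrt{1-s}\,g_i)_i\big)=\frac12\sum_{i,j}E\big[\partial_i\partial_jf\,\big(\Gamma(F_i,F_j)-Eg_ig_j\big)\big].
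\]
Replacing $\Gamma$ by its mean costs $C\beta d^{-1/2}$. What remains is
\[
\frac\beta4\sum_{i,j}E[p_ip_j]\big(E(F_i-F_j)^2-E(g_i-g_j)^2\big).
\]
Now use $0\le f-\max\le\beta^{-1}\ln N$ and optimise $\beta$.
\end{proof}

\subsection{Fractional subsets}

Fix a small $\eta>0$; constants may depend on it. Let $\phi$ be a smooth function that equals $\ln$ on $[1/2,2]$ and has a compactly supported derivative. For $x\in\Omega_\eta=(\{0\}\cup[\eta,1-\eta])^d$ put $\lambda_x=1-n^{-1}\sum x_i\ge\eta$ and
\[
H_x(X)=\ln\det\Big(\lambda_xI_n+\frac1n\sum_i\frac{x_i}{1-x_i}X_iX_i^T\Big)-\sum_ix_i\,\phi\Big(\frac{\|X_i\|_2^2}n\Big)-c_x,
\]
where $c_x$ makes the mean zero. Let $X(t)$ be a matrix of independent Brownian motions with $X(1)=X$. Put $H_x^t=E[H_x\mid X(t)]$, a function of the standard Gaussian matrix $X(t)/\sqrt t$. We write $\partial_a$ for the derivative in $x$ along $a$, and $\partial_i$ for $\partial/\partial x_i$.

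\begin{lem}\label{smooth}
Fix $m\ge0$. For $\theta=(x,a_1,\dots,a_m)\in[\eta,1-\eta]^d\times[-1,1]^{md}$ let $F_\theta=\partial_{a_1}\cdots\partial_{a_m}H_x^t$, and let $|\theta-\theta'|$ be the sum of the normalised distances of the components.
\begin{enumerate}
\item[(a)] For some $K$, all $F_\theta$, and all $H_x^t$ with $x\in\Omega_\eta$, lie in $\cF_K$. Moreover $\|\nabla F_\theta-\nabla F_{\theta'}\|_2\le K|\theta-\theta'|$.
\item[(b)] $E\sup F_\theta^2\le Cd$ and $E\sup_{|\theta-\theta'|\le\eps}|F_\theta-F_{\theta'}|\le C\sqrt{\eps d}$.
\item[(c)] The supremum over $\theta$ of the absolute change in $F_\theta$ has mean at most $C\sqrt{(t'-t)d}$ when $t$ is raised to $t'$, and at most $C\sqrt{(1-\rho)d}$ when $X(t)$ is replaced by a $\rho$-correlated copy.
\end{enumerate}
\end{lem}

\begin{proof}
Delete the rows with $x_i=0$. Up to a constant, the first term of $H_x$ is $\ln\det N$, where
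\[
N=\begin{pmatrix}\lambda_xI_n&-X^T/\sqrt n\\ X/\sqrt n&\operatorname{diag}((1-x_i)/x_i)\end{pmatrix}.
\]
The symmetric part of $N$ is at least $\eta I$, so $\|N^{-1}\|\le1/\eta$ for every $X$. Derivatives of $\ln\det N$ are sums of traces of products in which $N^{-1}$ alternates with derivatives of $N$. Derivatives of $N$ in $x$ are bounded diagonal matrices. The derivative along a unit direction in $X$ has Frobenius norm at most $\sqrt{2/n}$. One factor of the latter kind makes the trace $O(1)$, and two make it $O(1/n)$. Passing from $\theta$ to $\theta'$ changes each of the other factors by $O(\sqrt d\,|\theta-\theta'|)$ in Frobenius norm. Each term $\phi(\|X_i\|_2^2/n)$ involves its own row, and has gradient $O(n^{-1/2})$ and Hessian $O(1/n)$. This proves (a) for $t=1$, and conditional expectation preserves the bounds.

By (a), the increments of $F_\theta$ are subgaussian for the metric $K|\theta-\theta'|$, whose covering numbers are at most $(C/\eps)^{(m+1)d}$. Dudley's bound and concentration give (b). For (c), condition on $X(t)$ in the first case and on the sum of the two copies in the second. The change is then centred, and the gradient bounds acquire a factor $C\sqrt{t'-t}$ or $C\sqrt{1-\rho}$. Apply Dudley's bound again.
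\end{proof}

\begin{lem}\label{cov}
Uniformly in $x,x'\in\Omega_\eta$ and $t\in[0,1]$,
\[
E[H_x(X)H_{x'}(X^t)]=E[H^t_xH^t_{x'}]=\xi(t^2\ip x{x'})+o(1).
\]
On $[\eta,1-\eta]^d$ this may be differentiated any fixed number of times in $x$ and $x'$ along directions in $[-1,1]^d$, and also in $t$ at any fixed $t\in(0,1)$.
\end{lem}

\begin{proof}
Let $G$ and $G'$ be the inverses of the $n\times n$ matrices in $H_x(X)$ and $H_{x'}(X^s)$. A subscript $(i)$ means that row $i$ is omitted. All these matrices have norm at most $1/\eta$. Hence a bilinear form in $X_i/\sqrt n$ and $X_i^s/\sqrt n$, with a matrix built from $G_{(i)}$ and $G'_{(i)}$, is within $O(n^{-1/2})$ of its conditional mean in every $L^p$. We use this together with the Sherman--Morrison formula. The errors below are uniform, in $L^2$.

For $g=n^{-1}\tr G$, the trace of $G^{-1}G=I$ gives
\[
\lambda_xg+\frac1n\sum_i\frac{x_ig}{1-x_i+x_ig}=1+o(1).
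\]
The left side has slope at least $\eta$ in $g$ and equals $1$ at $g=1$. So $g=1+o(1)$, and the same holds for $G'$. Thus
\[
GX_i=(1-x_i+o(1))G_{(i)}X_i,\qquad G'=G'_{(i)}-\frac{x_i'+o(1)}nG'_{(i)}X_i^s(X_i^s)^TG'_{(i)}.
\]
Put $h=n^{-1}\tr GG'$ and $r=n^{-1}\sum x_ix_i'\le1-\eta$. The trace of $G^{-1}GG'=G'$ gives
\[
\lambda_xh+\frac1n\sum_ix_i(1-s^2x_i')h=1+o(1),
\]
that is, $h=(1-s^2r)^{-1}+o(1)$. The gradient of $H_x$ in row $i$ is $2x_in^{-1}(G_{(i)}-I)X_i$, up to an error of norm $o(n^{-1/2})$. Therefore
\[
E[\nabla H_x(X)\cdot\nabla H_{x'}(X^s)]=4sr\Big(\frac1{1-s^2r}-1\Big)+o(1)=\frac d{ds}\xi(s^2\ip x{x'})+o(1).
\]
Now integrate, using \eqref{covid}.

By Lemma \ref{smooth} with $\eta/2$, the covariance has bounded directional derivatives of each order. By Hermite expansion, these are power series in $t$ whose coefficients have bounded absolute sum. Uniform convergence and bounded higher derivatives imply convergence of the derivatives.
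\end{proof}

\begin{lem}\label{minor}
$E\max_{|S|=k}|Y_S-H_{(1-\eta)\one_S}|\le C_0\eta\sqrt d+o(1)$, with $C_0$ independent of $\eta$. Consequently $\max_S|Y_S|/\sqrt d$ is uniformly integrable.
\end{lem}

\begin{proof}
Let $s_1,\dots,s_k$ be the singular values of $X_S/\sqrt n$, where $X_S$ consists of the rows in $S$. Since $k/n$ stays away from $1$, we have $P(\min s_j\le c)\le(Cc)^{n-k+1}$ \cite[Proposition 10.4]{HMT}. Take $c$ small. Outside an event of exponentially small probability, $\min s_j\ge c$ for all $S$, and $\|X_i\|_2^2/n\in[1/2,2]$ for all $i$. Then $H_{(1-\eta)\one_S}-Y_S$ equals a constant plus
\[
f_S=\sum_j\ln\Big(1+\frac{\eta'}{\max(s_j,c)^2}\Big)+\eta\sum_{i\in S}\phi\Big(\frac{\|X_i\|_2^2}n\Big),
\]
where $\eta'=\eta\lambda_{(1-\eta)\one_S}/(1-\eta)\le2\eta$. By the Hoffman--Wielandt inequality $f_S$ is $O(\eta)$-Lipschitz in $X$, so $E\max_S|f_S-Ef_S|\le C_0\eta\sqrt d$.

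The exceptional event contributes $o(1)$, because all the maxima involved have polynomially bounded second moments. For $Y$ this follows from $\det R\le\det R_S\le1$ and \eqref{beta}. Finally $E\max_SH_{(1-\eta)\one_S}^2\le Cd$ for each $\eta$, which gives uniform integrability.
\end{proof}

\section{The Upper Bound for Stable Rules}\label{upper}

Let $\ALG_\eps$ be defined like $\ALG$, but with the constraints relaxed to $|EM_0-\alpha|\le\eps$ and $EM_v^2\ge Q(v)-\eps$. The proof of the following lemma is in the Appendix.

\begin{lem}\label{tol}
$\ALG_\eps\to\ALG$ as $\eps\to0$.
\end{lem}

\subsection{Conditioning on boundedly many bits}

Write $X=T^{-1/2}(Z_1+\dots+Z_T)$ with independent standard Gaussian matrices $Z_j$. For $I\subset[T]=\{1,\dots,T\}$ let $\cG_I$ be generated by $\omega$ and $(Z_j)_{j\in I}$. Let $A=\one_{S(X,\omega)}$. The next proof is an energy increment argument in the manner of \cite{Tao}.

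\begin{lem}\label{reg}
Given $T$ and $\vartheta>0$, there is $N_*$ with the following property. For every $d$, every rule and every event $\mathcal E\in\cG_{[T]}$, there is a $\cG_{[T]}$-measurable variable $\Theta$ with at most $N_*$ values which determines $\mathcal E$ and for which
\[
m_I=E[A\mid\cG_I,\Theta],\qquad q_I=E\big[|m_I|^2\mid\Theta\big],\qquad u_j=q_{[T]}-q_{[T]\setminus j}
\]
satisfy:
\begin{enumerate}
\item[(a)] $E|\ip A{A'}-q_I|\le\vartheta$, where $A'$ is a conditionally independent copy of $A$ given $(\cG_I,\Theta)$;
\item[(b)] $E(q_{I\cup j}-q_I-u_j)_+\le\vartheta$ for $j\notin I$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a small $\epsilon>0$ and a rapidly growing function $\Psi$. Start from the indicator of $\mathcal E$. If the current variable has $N$ values, and a refinement with at most $\Psi(N)$ values raises $\sum_IE|m_I|^2$ by more than $\epsilon^2$, pass to that refinement. This stops after at most $2^T/\epsilon^2$ steps. Then append the $2^T$ numbers $|m_I|^2$, rounded to multiples of $\epsilon$. Call the result $\Theta$, and let $N$ be its number of values.

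We choose $\Psi$, depending only on $T$ and $\epsilon$, large enough to cover this last refinement together with any one refinement used below. By orthogonality, each of them moves every $m_I$ by at most $\epsilon$ in $L^2$. In particular $|m_I|^2$ is within $3\epsilon$ in $L^1$ of a function of $\Theta$, so
\begin{equation}\label{r1}
E\big||m_I|^2-q_I\big|\le6\epsilon.
\end{equation}
Let $\Pi$ be a $(\cG_I,\Theta)$-measurable orthogonal projection of rank at most $N^2/\epsilon^2$. Refine $\Theta$ by the coordinates of $\Pi A$ in a measurable orthonormal basis of its range, rounded so as to determine $\Pi A$ within $\epsilon$. The new conditional mean $m_I'$ has $E|\Pi(A-m_I')|^2\le\epsilon^2$. Hence
\begin{equation}\label{r2}
E|\Pi(A-m_I)|^2\le4\epsilon^2.
\end{equation}

Let $\Sigma$ be the conditional covariance operator of $A$ given $(\cG_I,\Theta)$, for the product $\ip\cdot\cdot$. Its trace is at most one. By \eqref{r2} for a top eigenvector, $E\|\Sigma\|\le4\epsilon^2$. Thus
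\[
E\big(\ip A{A'}-|m_I|^2\big)^2=E\big[2\ip{m_I}{\Sigma m_I}+\tr\Sigma^2\big]\le12\epsilon^2.
\]
Together with \eqref{r1}, this gives (a) if $\epsilon\le\vartheta/10$.

For (b), put $J=[T]\setminus j$ and $\Delta=m_{I\cup j}-m_I$. On $\{\Theta=z\}$ write $\Delta=f_z$ and $m_J=g_z$, where $f_z$ is $\cG_{I\cup j}$-measurable, $g_z$ is $\cG_J$-measurable, and $|f_z|,|g_z|\le1$. Let $\Pi$ project onto the eigenspaces of $\sum_zE[g_z\otimes g_z\mid\cG_I]$ with eigenvalue above $\epsilon^2/N$. Its rank is at most $N^2/\epsilon^2$. Since $f_z$ and $g_z$ are independent given $\cG_I$,
\[
E\ip{\Delta-\Pi\Delta}{m_J}^2\le\sum_zE\ip{f_z-\Pi f_z}{g_z}^2\le\epsilon^2.
\]
Also $E|\Pi\Delta|^2\le4\epsilon^2$, by \eqref{r2} and Jensen's inequality. So $E|\ip\Delta{m_J}|\le3\epsilon$. Now (b) follows from
\[
0\le E\big[|A-m_J-\Delta|^2\mid\Theta\big]=u_j-(q_{I\cup j}-q_I)+2E[\ip\Delta{m_J}\mid\Theta].\qedhere
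\]
\end{proof}

\subsection{Proof of part 1 of Theorem \ref{main}}

Suppose that the claim fails. By Lemma \ref{minor} there are $\eps_0,p_0,\eta>0$ such that, along a subsequence, the event
\[
\mathcal E=\{H_{(1-\eta)A}(X)\ge(\ALG+\eps_0)\sqrt d\}
\]
has probability at least $p_0$. We choose in turn a small $\eps$, a large $T$, a large integer $b$ and a small $\vartheta$. Then we let $d\to\infty$.

\medskip\noindent\emph{A chain with small steps.} Apply Lemma \ref{reg}. Conditioning on $\Theta$ only reduces variance, so
\[
Eu_j\le\tfrac12E|A(X,\omega)-A(X^{1-1/T},\omega)|^2.
\]
By stability, $T$ can be chosen so that this is below $p_0\eps^2/4$ for large $d$. By Markov's inequality there is then a value $z$ with the following properties:
\begin{itemize}
\item $\{\Theta=z\}\subset\mathcal E$ and $P(\Theta=z)\ge p_0/(4N_*)$;
\item the set $I_0=\{j:u_j(z)>\eps\}$ has at most $\eps T$ elements;
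\item all the bounds in (a) and (b) hold conditionally on $\Theta=z$, with $\sqrt\vartheta$ for $\vartheta$.
\end{itemize}
Add the remaining indices one at a time to get $I_0\subset I_1\subset\dots\subset I_L=[T]$. Put $t_l=\#I_l/T$ and $q_l=q_{I_l}(z)$. Then
\begin{equation}\label{steps}
t_0\le\eps,\qquad0\le q_l-q_{l-1}\le2\eps,\qquad q_L=k/d.
\end{equation}

\medskip\noindent\emph{A tree of solutions.} Take a $b$-ary tree of depth $L$. At the root, sample $\omega$ and $(Z_j)_{j\in I_0}$ given $\Theta=z$. At each other vertex, independently sample the next block given its ancestors and $\Theta=z$. Each leaf $\ell$ receives data $X^{(\ell)}$ and an output $A^\ell$ for which $\mathcal E$ holds. Let $\ell\wedge\ell'$ be the depth of the last common ancestor. For small $\vartheta$, with probability at least $1/2$,
\begin{equation}\label{tree}
|\ip{A^\ell}{A^{\ell'}}-q_{\ell\wedge\ell'}|\le\vartheta^{1/4}\qquad\text{for all }\ell,\ell'.
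\end{equation}
Let $\mathcal T$ be the deterministic set of all families $\mathbf A=(A^\ell)$ of indicators of $k$-sets that satisfy \eqref{tree}. Put
\[
F_{\mathbf A}=b^{-L}\sum_\ell H_{(1-\eta)A^\ell}(X^{(\ell)}).
\]
By the chain rule, each vertex contributes at most $\ln(4N_*/p_0)$ to the relative entropy of our tree with respect to the tree with independent Gaussian blocks. So, for the latter tree, $\max_{\mathcal T}F_{\mathbf A}\ge(\ALG+\eps_0)\sqrt d$ with probability bounded away from zero. This maximum is $O(1)$-Lipschitz. Working with the Gaussian tree from now on, we conclude that
\begin{equation}\label{big}
E\max_{\mathcal T}F_{\mathbf A}\ge(\ALG+\eps_0-o(1))\sqrt d.
\end{equation}

\medskip\noindent\emph{Comparison with a linear field.} Put $\pi_l=(1-\eta)^2t_l^2$ and $v_l=\pi_l\xi'(\pi_lq_l)$. These numbers are nondecreasing, $Q(v_l)\le q_l$, $v_0=O(\eps^2)$, and $v_L\le V$ for large $d$. Let $B^\ell\in\mathbb R^d$ have independent coordinates, each a centred Gaussian branching walk with $EB_i^\ell B_i^{\ell'}=v_{\ell\wedge\ell'}$. Put
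\[
g_{\mathbf A}=\sqrt d\,b^{-L}\sum_\ell\ip{B^\ell}{A^\ell}.
\]
Convexity gives $\xi(\pi_lq_l)-\xi(\pi_lr)\le v_l(q_l-r)$. By Lemma \ref{cov} and \eqref{tree}, for $\mathbf A,\tilde{\mathbf A}\in\mathcal T$ and large $d$,
\begin{align*}
E(F_{\mathbf A}-F_{\tilde{\mathbf A}})^2&\le2b^{-2L}\sum_{\ell,\ell'}v_{\ell\wedge\ell'}\big(q_{\ell\wedge\ell'}-\ip{A^\ell}{\tilde A^{\ell'}}\big)+C\vartheta^{1/4}\\
&\le E(g_{\mathbf A}-g_{\tilde{\mathbf A}})^2+C'\vartheta^{1/4}.
\end{align*}
We have $\ln\#\mathcal T\le b^Td$, and $\vartheta$ is chosen after $b$. So Lemma \ref{comp}(c) yields $E\max F_{\mathbf A}\le E\max g_{\mathbf A}+\eps\sqrt d$.

\medskip\noindent\emph{The linear field.} Fix the walks and $\mathbf A\in\mathcal T$. Choose a coordinate $i$ and a path from the root to a leaf, both uniformly. Let $\mu_l$ be the average of $A_i^\ell$ over the leaves below the vertex at depth $l$. This is a martingale with mean $k/d$. By \eqref{tree}, $E\mu_l^2\ge q_l-\eps$.

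At step $l$, the increment of the walk along the path is uniform among $b$ numbers. Given $i$ and the current vertex, couple it optimally in $L^1$ with an $N(0,v_l-v_{l-1})$ variable. The total cost does not depend on $\mathbf A$. Its mean over the walks tends to zero as $b\to\infty$, uniformly in $d$, so we may assume that it is below $\eps$.

The new increments are Gaussian and independent of the past. Complete them to a Brownian motion $B$ on $[0,V]$, using independent bridges and independent pieces on $[0,v_0]$ and $[v_L,V]$. Let the filtration contain $B$, reveal $i$ at time $0$, and reveal the vertex at depth $l$ at time $v_l$. Let $M_v$ be the conditional mean of $\mu_L$. For $v_{l-1}\le v<v_l$, \eqref{steps} gives
\[
EM_v^2\ge q_{l-1}-\eps\ge q_l-3\eps\ge Q(v)-3\eps.
\]
The same bound holds for $v<v_0$ and for $v\ge v_L$. Hence $E[M_VB_V]\le\ALG_{3\eps}$. The root values of the walks contribute at most $\sqrt{v_0}$ on average. Altogether
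\[
E\max_{\mathcal T}F_{\mathbf A}\le(\ALG_{3\eps}+C\eps)\sqrt d.
\]
By Lemma \ref{tol}, this contradicts \eqref{big} when $\eps$ is small.\hfill$\square$

\section{A Rule that Attains the Threshold}\label{algo}

The rule reveals $X(t)$ gradually. Meanwhile it moves a fractional subset $x$ so that each coordinate imitates a nearly optimal martingale.

\subsection{The schedule}

Put $\nu(t,q)=t^2\xi'(t^2q)$. Consider a martingale $m_s=\alpha+\int_0^sf\,dB$ in $[0,1]$ with $f\ge0$, and a nondecreasing absolutely continuous function $t:[0,s_*]\to[0,1]$. Define
\[
\mathcal J(m,t)=\int_0^{s_*}\Big(\frac d{ds}\,\nu\big(t(s),Em_s^2\big)\Big)^{1/2}Ef_s\,ds.
\]
A \emph{simple control} is a bounded process $u\ge0$ that is constant on each cell of a uniform partition of $[0,s_*]$. Its value on a cell must be a Lipschitz function of an independent uniform label and of the values of $B$ at the partition points up to the start of that cell. Let $\chi$ be the piecewise linear cutoff that equals $1$ on $[3\eta,1-3\eta]$ and $0$ outside $[2\eta,1-2\eta]$. The next lemma is proved in the Appendix.

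\begin{lem}\label{sched}
For each $\eps>0$ there are $s_*,\eta>0$, a simple control $u$, and a $C^1$ function $t:[0,s_*]\to(0,1)$ with positive derivative, such that the solution of $dm=\chi(m)u\,dB$, $m_0=\alpha$, satisfies $\mathcal J(m,t)\ge\ALG-\eps$.
\end{lem}

\subsection{The gradient and the Hessian at all points}

Fix $t\in(0,1)$. For $x\in[\eta,1-\eta]^d$ put
\[
q=|x|^2,\qquad w^2=\partial_q\nu(t,q),\qquad W=\sqrt d\,(\partial_i\partial_jH_x^t)_{i,j}.
\]
Let $J$ be the $d\times dn$ matrix whose $i$th row is the gradient of $\partial_iH_x^t$ with respect to $X(t)$. Let $U$ be a polar factor of $J$, so that $UU^T=I$.

Fix also $c,\kappa>0$. For $r\in[c,1/c]^d$ with $w^2|r|^2\le1-c$, define
\[
g_i=\frac1{1/r_i-\mathrm i\kappa},\qquad\Lambda=\operatorname{diag}\Big(\frac1{g_i}+w^2\av(g)\Big),\qquad G=(\Lambda-W)^{-1}.
\]
Then $\im\Lambda=-\kappa'I$, where $\kappa'=\kappa(1-w^2|g|^2)\ge c\kappa$. Hence
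\begin{equation}\label{ward}
\|G\|\le1/\kappa',\qquad GG^*=(\re G)^2+(\im G)^2=\im G/\kappa',\qquad(\re\Lambda-W)GG^*=\re G.
\end{equation}

\begin{lem}\label{local}
In probability, and uniformly over all such $x$ and $r$,
\[
\text{\rm(a)}\quad\frac1d\big\|\sqrt d\,J-\sqrt{\partial_t\nu}\;U\big\|_2^2\to0,\qquad\qquad\text{\rm(b)}\quad\frac1d\sum_i|G_{ii}-g_i|\to0.
\]
\end{lem}

\begin{proof}
(a) For sign vectors $a,b$ we have $a^TJJ^Tb=t^{-1}\Gamma_1(\partial_aH_x^t,\partial_bH_x^t)$. By Lemma \ref{cov}, its mean is
\[
\partial_tE[\partial_aH_x^t\,\partial_bH_x^t]=\partial_t\nu\,\ip ab+\partial_t\partial_q\nu\,\ip ax\ip bx+o(1).
\]
By Lemma \ref{comp}(a), the deviation from the mean is uniformly small over $a$, $b$ and a net of points $x$ of any fixed mesh. Lemma \ref{smooth}(a) extends this to all $x$. So \eqref{groth} gives $\|dJJ^T-\partial_t\nu\,I\|_1=o(d)$. Now apply $(y-y')^2\le|y^2-y'^2|$, valid for $y,y'\ge0$, to the singular values.

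\smallskip
(b) First fix $x$, $r$ and a bounded complex diagonal matrix $D$. Write $H=H_x^t$. By Lemma \ref{cov},
\begin{equation}\label{goe}
E[\partial_a\partial_bH\;\partial_{a'}\partial_{b'}H]=w^2\big(\ip a{a'}\ip b{b'}+\ip a{b'}\ip b{a'}\big)+\cdots+o(1),
\end{equation}
uniformly over sign vectors. The dots stand for finitely many products of inner products, each with at least two factors of the form $\ip\cdot x$. By \eqref{stein},
\[
\frac1dE\tr(DWG)=E\sum_{i,j,i',j'}\Gamma(\partial_i\partial_jH,\partial_{i'}\partial_{j'}H)\,G_{ji'}(GD)_{j'i}.
\]
Apply Grothendieck's inequality to the real and imaginary parts of $G$ and $GD$. By Lemma \ref{comp}(a), we may then replace $\Gamma$ by the limiting form in \eqref{goe}, at a cost $o(1)$. One term gives $w^2d^{-2}\tr G\,\tr(DG)$. All the others are $O(1/d)$.

Grothendieck's inequality and Lemma \ref{smooth}(a) also show that $d^{-1}\tr(DG)$ is $O(d^{-1/2})$-Lipschitz, so it concentrates. Put $m=d^{-1}E\tr G$ and $h_i=1/(\Lambda_i-w^2m)$. Using $WG=\Lambda G-I$ and replacing $D_i$ by $D_ih_i$, we get
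\[
d^{-1}E\tr(DG)=\av(Dh)+o(1).
\]
In particular $m=\av(h)+o(1)$. Since $\im h_i=|h_i|^2(\kappa'+w^2\im m)$, this implies $w^2|h|^2\le1$ for large $d$. Also $h_i-g_i=w^2(m-\av(g))g_ih_i$. Averaging gives
\[
|m-\av(g)|\le\sqrt{1-c}\;|m-\av(g)|+o(1).
\]
Thus $\max_i|h_i-g_i|\to0$, and
\begin{equation}\label{fixed}
d^{-1}\tr(DG)-\av(Dg)\to0
\end{equation}
in probability, at a rate that does not depend on the fixed $(x,r,D)$.

It remains to make \eqref{fixed} simultaneous. For real $P$ with $\|P\|\le1$, let $F_P=\sum P_{ij}\partial_i\partial_jH$. By Grothendieck's inequality, $F_P\in\cF_K$ for a fixed $K$, and by \eqref{goe}, $EF_P^2=o(1)$ uniformly. So $E\|\nabla F_P\|_2^2=o(1)$ by Lemma \ref{comp}(b). Grothendieck's inequality and Lemma \ref{comp}(a) with $s=1$ then give $\sup_P\|\nabla F_P\|_2\to0$ in probability.

Hence for each $(x,r,D)$ there is a set of matrices $X(t)$, of probability at least $1/2$, on which this supremum and the error in \eqref{fixed} are both $o(1)$. Take an $\eps$-net of the triples $(x,r,D)$ with $\|D\|\le1$, having at most $e^{C_\eps d}$ points. By Gaussian concentration, with probability tending to one, $X(t)$ is within distance $C_\eps'\sqrt d$ of every one of the corresponding sets. By Taylor's formula, moving that far from such a set changes each $F_P$ by $o(\sqrt d)+O(1)$. So it changes $W$, and therefore $G$, by $o(d)$ in nuclear norm. This proves \eqref{fixed} simultaneously on the net.

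By \eqref{groth}, Lemma \ref{smooth}(b) and the resolvent identity, passing from the net to all triples adds an error of mean at most $C\sqrt\eps$. Let $\eps\to0$ and take the supremum over $D$.
\end{proof}

\subsection{The rule}

Take the objects of Lemma \ref{sched}. Choose a small step $\delta$ that divides the cells of $u$, and then a small $\kappa$. Generate $X(t)$ from $X$ with an independent Brownian bridge. Give each coordinate an independent uniform label, and start from $x_i=\alpha$ and $B_i=0$.

At step $j=0,\dots,s_*/\delta-1$, let $t=t(j\delta)$ and $t_+=t((j+1)\delta)$. Let $u_i$ be the control at time $j\delta$, evaluated on the label and the history $B_i$ of coordinate $i$. Put
\[
\sigma_i=\sqrt\delta\,\big(\chi(x_i)u_i+\delta\big),\qquad\tau^2=(t_+-t)\,\partial_t\nu(t,|x|^2),\qquad\varsigma^2=\tau^2+w^2|\sigma|^2,\qquad r=\sigma/\varsigma.
\]
Since $1-w^2|r|^2=\tau^2/\varsigma^2$, Lemma \ref{local} applies with some $c=c(\delta)$. Let $Z=(X(t_+)-X(t))/\sqrt{t_+-t}$, viewed as a vector, and let $z$ be a fresh standard Gaussian vector. Put
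\[
y=(\re G)\,UZ+(\im G)\,z.
\]
Let $\zeta_i$ be $y_i/(\im g_i/\kappa')^{1/2}$, truncated to $[-\delta^{-1/10},\delta^{-1/10}]$. Add $\Delta_i=\sigma_i\zeta_i$ to $x_i$, and add $\sqrt\delta\,\zeta_i$ to $B_i$.

We have $\max|\Delta_i|\le C\delta^{2/5}$. Over all the steps, the term $\delta^{3/2}$ of $\sigma_i$ moves a coordinate by at most $s_*\delta^{2/5}$. Thus $x$ stays in $[\eta,1-\eta]^d$ when $\delta$ is small.

After the last step, round each $x_i$ to an adjacent multiple $\hat x_i$ of a small number $\eps_1<\eta/2$, independently and without bias. Select each $i$ independently with probability $\hat x_i$. Finally, add or delete the lowest available indices until the set $S$ has size $k$.

\subsection{Proof of part 2 of Theorem \ref{main}}

\noindent\emph{The coordinates.} Given the past, $y$ is exactly Gaussian, with covariance $GG^*$. By \eqref{ward} and Lemma \ref{local}(b), all but $o(d)$ of the $\zeta_i$ have variance $1+o(1)$ before truncation. Since $GG^*$ has bounded norm, coordinate averages of Lipschitz functions have conditional variance $O(1/d)$.

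By induction, the empirical law of the coordinate histories converges in probability to the law of the scalar recursion driven by independent truncated standard normal variables. That recursion is an Euler scheme for the equation in Lemma \ref{sched}, with perturbations that vanish as $\delta\to0$. The coefficients are bounded and Lipschitz, so it converges to $m$ in $L^2$.

\medskip\noindent\emph{The gain in one step.} For fixed $x$, $H_x^t$ is a martingale in $t$. Taylor's formula and Lemma \ref{smooth}(b),(c) give
\begin{equation}\label{taylor}
E\big[H^{t_+}_{x+\Delta}-H^t_x\big]=E\big[\partial_\Delta H_x^{t_+}+\tfrac12\partial_\Delta^2H_x^t\big]+O(\delta^{6/5})\sqrt d,
\end{equation}
with a constant independent of $\delta$ and $\kappa$.

We next replace $\Delta$ by $\tau y$. As $\kappa\to0$,
\begin{equation}\label{var}
\frac{\tau^2\im g_i}{\kappa'}=\frac{\tau^2|g_i|^2}{1-w^2|g|^2}\to\sigma_i^2
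\end{equation}
uniformly. Given the past, $\Delta_i-\tau y_i$ has mean zero. For small $\kappa$ its conditional $L^2$ norm is at most $\delta^2$ outside a set of $o(d)$ coordinates, and it is bounded on that set.

For the linear term, average the Poincar\'e inequality for $\partial_aH_x^{t_+}$ over sign vectors $a$. This bounds the sum of the conditional variances of the $\partial_iH_x^{t_+}$ by $C$, so the error is at most $(C\delta^2+o(1))\sqrt d$. For the quadratic term, Grothendieck's inequality and Lemma \ref{smooth}(b) give the same error. The second bound of that lemma handles the $o(d)$ exceptional coordinates. Events of probability $o(1)$ contribute $o(\sqrt d)$, by its first bound.

Gaussian integration by parts and Lemma \ref{local}(a) give
\[
E[\partial_{\tau y}H_x^{t_+}\mid\text{past}]=\tau\sqrt{t_+-t}\,\tr\big((\re G)UJ^T\big)=\frac{\tau^2}{\sqrt d}\re\tr G+o(\sqrt d).
\]
By \eqref{ward},
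\[
E[\tfrac12\partial^2_{\tau y}H_x^t\mid\text{past}]=\frac{\tau^2}{2\sqrt d}\Big(\sum_i\re\Lambda_i\,\frac{\im G_{ii}}{\kappa'}-\re\tr G\Big).
\]
Add these two expressions and divide by $\sqrt d$. Use Lemma \ref{local}(b), and then let $\kappa\to0$ using \eqref{var}. The result is
\[
\frac{\tau^2}2\av(r)+\frac12\Big(\varsigma\av(\sigma)+w^2\av(r)|\sigma|^2\Big)=\varsigma\av(\sigma).
\]
So the expected gain in one step, in units of $\sqrt d$ and up to $O(\delta^{6/5})+o(1)$, is the mean of
\[
\Big((t_+-t)\,\partial_t\nu+|\sigma|^2\,\partial_q\nu\Big)^{1/2}\av(\sigma).
\]
By the convergence of the coordinates, the sum of these terms tends to $\mathcal J(m,t)$ as $d\to\infty$ and then $\delta\to0$. The initial value of $H$ has mean zero. Hence, for small $\delta$ and large $d$, the final point satisfies
\[
EH_x(X)\ge(\ALG-2\eps)\sqrt d.
\]

\medskip\noindent\emph{Rounding.} By Lemma \ref{smooth}(b), passing to $\hat x$ costs $C\sqrt{\eps_1d}$. With probability tending to one, $\hat x$ is among the grid points whose average is $\alpha+o(1)$. For each such point, and for a small $\eta_1$, let
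\[
F_{\hat x}=E_SH_{(1-\eta_1)\one_S}-H_{\hat x},
\]
where $E_S$ averages over the selection of $S$ from $\hat x$. Put $q=|\hat x|^2$. The overlap of two independent selections, and the overlap of one selection with $\hat x$, are both $q+o(1)$ in probability. So Lemma \ref{cov} gives
\[
EF_{\hat x}^2=\xi((1-\eta_1)^2q)-2\xi((1-\eta_1)q)+\xi(q)+o(1)\le C\eta_1.
\]
Lemma \ref{comp}(c), with $g=0$, yields $E\max_{\hat x}|F_{\hat x}|\le C\sqrt{\eta_1d\ln(1/\eps_1)}+o(\sqrt d)$. Choose $\eps_1$ and then $\eta_1$ small, and apply Lemma \ref{minor}. We obtain $EY_S\ge(\ALG-3\eps)\sqrt d$ for large $d$.

\medskip\noindent\emph{Stability.} By Hermite expansion, applying the noise to the bridge as well as to $X$ can only increase the expected symmetric difference. So compare two runs whose whole Brownian paths are $\rho$-correlated and whose other seeds agree. Mark the second run with a tilde. Call a quantity small if it tends to zero in probability as $d\to\infty$ and then $\rho\uparrow1$.

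Suppose that the coordinate histories so far differ by a small amount in $|\cdot|$. Then so do $\sigma$, $r$ and the diagonal of $\Lambda$. By \eqref{groth} and Lemma \ref{smooth}(b),(c), $\|W-\tilde W\|_1/d$ is small. By the resolvent identity, so is $\|G-\tilde G\|_2^2/d$. Averaging over sign vectors in Lemma \ref{smooth}(a) gives
\[
\|J-\tilde J\|_2\le C|x-\tilde x|+C\|X(t)-\tilde X(t)\|_2/d.
\]
By Lemma \ref{local}(a), $\|U-\tilde U\|_2^2/d$ is therefore small. The pair $(Z,\tilde Z)$ is $\rho$-correlated and independent of both pasts, so $|y-\tilde y|$ is small. This completes the induction over the fixed number of steps. Rounding with shared uniform variables preserves small differences, and the final adjustment affects $o(d)$ indices. Hence the rule is stable.

Part 1 and uniform integrability now give $E(Y_S/\sqrt d-\ALG)_+\to0$. So $\limsup E|Y_S/\sqrt d-\ALG|\le3\eps$.

\medskip\noindent\emph{Running time.} The number of steps and the functions $u$, $t$ do not depend on $d$. By approximation, $u$ and $t$ may be taken piecewise polynomial. The entries of $W$ and $J$ are Gaussian expectations of explicit, polynomially bounded expressions in $X$ and the matrix $N^{-1}$ of Lemma \ref{smooth}. Polynomially many fresh samples estimate them to any inverse polynomial accuracy, with probability tending to one. An approximate polar factor with orthonormal rows is also found in polynomial time. Such errors alter $W$ by $o(d)$ in nuclear norm and preserve Lemma \ref{local}, so the proof is unchanged.\hfill$\square$

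\section{Discussion}

For a subset fixed in advance, the Beta product \eqref{beta} leaves fluctuations of order one in the log-determinant. Stable selection moves it by up to $\ALG\cdot\sqrt d$ in either direction. Unlimited computation does not help a stable rule, because polynomial time already suffices to approach this value. The constant can therefore serve as a benchmark when selection methods are tried on random correlation matrices.

Our upper bound concerns stable rules only. We do not know whether an unstable polynomial-time rule can exceed it. We have also assumed normal data and $n\ge d$, and we have proved a gap to the true maximum only for small $\alpha$.

\section{Appendix}

Below, to \emph{mix} two pairs $(B,M)$ means to choose between them by a coin tossed at time zero. Mixing averages the value, the mean and the second moments.

\begin{proof}[Proof of Lemma \ref{tol}]
Take a pair that satisfies the relaxed constraints. Mixing with the constant $0$ or $1$, with weight $O(\eps)$, makes the mean equal to $\alpha$ and leaves $EM_v^2\ge Q(v)-C\eps$. Define $v'$ by $Q(v')=\alpha-\sqrt\eps$. At time $v'$, round $M$ without bias to $\{0,1\}$ and stop it. This costs at most $\sqrt{V-v'}$, and it satisfies all constraints from $v'$ on. Finally mix, with weight $C\sqrt\eps$, with a martingale that is constant in time and Bernoulli$(\alpha)$. Its second moment exceeds $Q(v)$ by at least $\sqrt\eps$ for $v<v'$, so the mixture is admissible. The total loss tends to zero with $\eps$.
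\end{proof}

\begin{proof}[Proof of Lemma \ref{sched}]
\emph{Making the constraints tight.} Put $v_j=jV/N$. A \emph{chain} is a martingale $M_0=\alpha,M_1,\dots,M_N$ in $[0,1]$, together with adapted $N(0,V/N)$ variables $\beta_j$, each independent of the past. Its value is $\sum E[M_j\beta_j]$. It is feasible if $q_j=EM_j^2\ge Q(v_j)$ for all $j$. Sampling an admissible pair at the times $v_j$, $j\ge1$, gives a feasible chain of value at least $\ALG-1/N$.

We use the following replacement on an interval of indices $[a,b]$, based on the construction in \cite{Bass}. Keep the chain up to $a$. Generate $M_b$ from its conditional law given $M_a$, as a nondecreasing function of $\beta_{a+1}+\dots+\beta_b$. Use conditional expectations in between. After $b$, continue with the old conditional law of the future given $M_b$.

The monotone coupling maximises covariance, so the value does not decrease. The $q_j$ outside $(a,b)$ are unchanged. On $[a,b]$, Hermite expansion shows that the new $q_j$ is a power series in $(j-a)/(b-a)$ with nonnegative coefficients. It is therefore convex in $j$.

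Call $j$ tight if $q_j=Q(v_j)$. Then $N$ is tight and $0$ is not. Suppose that $a$ and $b>a+1$ are consecutive tight indices. Since $Q$ is concave, the replacement on $[a,b]$ has $q_j\le Q(v_j)$ there. So some mixture with it is feasible and has one more tight index. If $b$ is the first tight index, then either the replacement on $[0,b]$ is feasible, or some mixture with it again adds a tight index. After finitely many operations, $q_j$ is convex up to some index $b$ and tight from $b$ on. All increments are then $O(1/N)$, because $q_b-q_{b-1}\le Q(v_b)-Q(v_{b-1})$.

Now perform the replacement on each single cell, and interpolate by conditional expectations in a Brownian filtration. This gives a martingale $\alpha+\int f^N\,dB$ in $[0,1]$ with $f^N\ge0$ and $\int_0^VEf^N\ge\ALG-1/N$. Along a subsequence, its second moment $q^N(v)$ converges uniformly to a nondecreasing Lipschitz function $q\ge Q$. This limit is convex on some $[0,v_*]$ and equal to $Q$ on $[v_*,V]$.

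\smallskip
\emph{The function $t$.} Define $t(v)\in[0,1]$ by $\nu(t(v),q(v))=v$. It is continuous, locally Lipschitz on $(0,V]$, and equal to $1$ on $[v_*,V]$. For $p\in(0,1]$, the inequality $t(v)^2\ge p$ is equivalent to $q(v)-Q(v/p)/p\le0$. On $[0,v_*]$ the left side is convex, and it is nonpositive at $v_*$. So the set where $t(v)^2\ge p$ is an interval ending at $V$. Thus $t$ is nondecreasing, and hence absolutely continuous. Extend $t$, $q$ and $q^N$ as constants on each side of $[0,V]$, and let $s_*=V+1$.

\smallskip
\emph{Smoothing.} Delay the martingale by $h$ times the uniform label, where $h<1$. Call the result $m$, with integrand $f$. Then $\int Ef$ is unchanged, and
\[
Ef_s^2=\frac d{ds}Em_s^2=\frac{q^N(s)-q^N(s-h)}h.
\]
Let $N\to\infty$ and then $h\to0$. This derivative stays bounded and converges to $q'$ in $L^1$. Therefore $\frac d{ds}\nu(t(s),Em_s^2)$ converges in $L^1$ to the indicator of $[0,V]$. Also $Ef_s$ stays bounded and vanishes after $V+h$. It follows that $\mathcal J(m,t)\ge\ALG-\eps/2$ for suitable $h$ and $N$.

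Finally, $\mathcal J$ is continuous when $f$ varies in $L^2$ and $t$ varies in $W^{1,1}$, since $Em_s^2\le\alpha<1$. Shrink $m$ slightly towards $\alpha$, so that it lies in $[4\eta,1-4\eta]$ for some $\eta>0$. Approximate its integrand in $L^2$ by simple controls $u$. By Doob's inequality, the probability that the cutoff $\chi$ ever acts tends to zero. So the integrands $\chi u$ have the same $L^2$ limit. It remains to approximate $t$ by a function of the required kind.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bounds}]
In an admissible pair $EM_V^2\ge\alpha=EM_V$, so $M_V$ is the indicator of an event of probability $\alpha$. This gives the upper bound. For the lower bound, reveal at time zero an independent time $T$ with $P(T\le v)=Q(v)/\alpha$. Let $M_V$ indicate that $B_T/\sqrt T$ exceeds its upper $\alpha$-quantile. Then $EM_v^2\ge\alpha P(T\le v)$, and the value is $I(\alpha)E\sqrt T$, as claimed.

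Put $L=\ln(1/\alpha)$. As $\alpha\to0$, we have $V\sim2\gamma^2\alpha$, and the lower bound is asymptotic to $\frac23\alpha\sqrt{2LV}$. To match it, take any admissible pair, in its right-continuous version. Let $P^*$ be the law given $M_V=1$, so that the value is $\alpha E^*B_V$. Let $T$ now be the first time at which $M$ exceeds $1/L$. By concavity of $Q$, $E^*M_v=EM_v^2/\alpha\ge v/V$. Hence
\[
P^*(T\le v)\ge v/V-1/L,\qquad\text{and so}\qquad E^*\sqrt{T/V}\le\tfrac23+o(1).
\]
At time $T$, the event $M_V=1$ has conditional probability at least $1/L$. Therefore $E^*(B_V-B_T)\le\sqrt{2V\ln L}$.

Fix an integer $m$, and let $\Xi=\max_{1\le j\le m}\max_{v\le jV/m}B_v/\sqrt{jV/m}$. Then $P^*(\Xi>z)\le me^{L-z^2/2}$, so $E^*(\Xi-\sqrt{2L})_+=O_m(1)$. Since $B_T\le\Xi\sqrt{T+V/m}$,
\[
E^*B_V\le\big(\tfrac23+m^{-1/2}+o(1)\big)\sqrt{2LV},
\]
uniformly over admissible pairs. Let $m\to\infty$.
\end{proof}

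\begin{proof}[Proof of Proposition \ref{opt}]
Let $(g_S)$ be centred Gaussian with covariance $\xi((1-\eta)^2\ip{\one_S}{\one_T})$, and call its variance $v$. It exists because $\xi$ has nonnegative Taylor coefficients. By Lemmas \ref{comp}(c), \ref{cov} and \ref{minor}, and Gaussian concentration, it suffices to bound $E\max g_S$ from below and then let $\eta\to0$.

Put $L=k\ln(d/k)$, and let $N$ count the sets with $g_S\ge\sqrt{2vL}$. One set qualifies with probability at least $ce^{-L}/\sqrt L$. Two sets with $sk$ common elements have correlation at most $s^2$, so both qualify with probability at most
\[
e^{-2L/(1+s^2)}\le e^{-2L+sL}.
\]
Such pairs form a fraction at most $\binom k{sk}e^{-sL}$ of all pairs. Hence $EN^2\le CL\,2^k(EN)^2$, and $P(N>0)\ge2^{-k}/(CL)$. Gaussian concentration now forces
\[
E\max g_S\ge\sqrt{2vL}-\sqrt{2vk\ln2}-o(\sqrt d).\qedhere
\]
\end{proof}

\end{document}
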